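# Acceleration on Mixed Terrain: Weak Convexity Only Counts on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Complexity bounds for weakly convex minimization charge the whole descent at the worst negative curvature found anywhere. We let the weak convexity constant be a function $\rho(t)$ of the objective value $t$ and ask how this profile determines the cost of an $\varepsilon$-stationary point. We give a deterministic method for composite problems that is not told the profile and needs $O(1+\sqrt{L\Delta}/\varepsilon+\sqrt{L\bar\rho}\,\Delta/\varepsilon^2)$ gradients. Here $L$ is the smoothness constant, $\Delta$ is the initial gap, and $\bar\rho$ is the *mean* of the profile, where the best earlier bounds have its maximum. For every Riemann integrable profile with nonzero mean, we then show that the deterministic first-order complexity is $\Theta(\varepsilon^{-2}\int\sqrt{L\rho(t)}\,dt)$ for small $\varepsilon$, with universal constants. The same method attains this rate for all such profiles.

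## 1 Introduction

This paper concerns the composite problem

$$\min_{x\in\mathbb R^p}\ \{f(x):=f_0(x)+\psi(x)\},\tag{1}$$

where $\nabla f_0$ is $L$-Lipschitz, $\psi$ is proper, closed and convex, and $f^*=\inf f$ is finite. Starting from $x_0$ with gap $\Delta=f(x_0)-f^*$, we seek an *$\varepsilon$-stationary* point, that is, one with $\operatorname{dist}(0,\partial f(x))\le\varepsilon$. Cost is the number of evaluations of $(f_0,\nabla f_0)$.

Paquette, Lin, Drusvyatskiy, Mairal and Harchaoui [15] designed 4WD-Catalyst to run on both "terrains", convex and nonconvex, without being told which one it is on. They hoped that it would also profit from convexity that holds for only part of the way, for instance near the optimum. A guarantee based on one weak convexity constant cannot express this hope, because a single dent in a convex function sets the constant for the entire descent. We therefore let $\rho(t)$ bound the negative curvature on the level set $\{f=t\}$ and ask two questions:

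1. Which functional of the profile $\rho(\cdot)$ governs the cost of finding a stationary point?
2. Can a method attain that cost without knowing the profile?

Our main contribution is a method, called All-Terrain, whose cost depends on the profile only through its integrals. For every measurable profile and every $\varepsilon$, it needs

$$O\Big(1+\frac{\sqrt{L\Delta}}{\varepsilon}+\frac{\sqrt{L\bar\rho}\,\Delta}{\varepsilon^2}\Big)\quad\text{evaluations, where}\quad\bar\rho=\frac1\Delta\int_{f^*}^{f(x_0)}\rho(t)\,dt.\tag{2}$$

For Riemann integrable profiles and small $\varepsilon$, the leading term improves to $\varepsilon^{-2}\int\sqrt{L\rho(t)}\,dt$. We prove a matching lower bound for each such profile.

Bound (2) does not follow by running a known method on one band of levels after another. A profile with a tiny mean can equal $L$ somewhere in every band, and then a small quadratic penalty does not convexify the subproblems. Our analysis does not require any subproblem to be convex.

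**Related work.** Write $\rho_{\max}$ for the global weak convexity constant. Accelerated proximal point methods achieve $\tilde O(\sqrt{L\rho_{\max}}\Delta/\varepsilon^2)$ [2], and Kong [10] obtained this rate for composite problems without knowing $L$ or $\rho_{\max}$. Kong also gives an a posteriori bound in terms of the regularization parameters that his method accepts. Lan, Ouyang and Zhang [12] removed the logarithm for unconstrained problems, again without knowing the constants. The rate is optimal for linear-span methods when only $\rho_{\max}$ is constrained [18, Theorem 4.5]. The term $\sqrt{L\Delta}/\varepsilon$ is needed even for convex functions [3, Part II, Theorem 1].

| Method | Leading term in the nonconvex case |
|---|---|
| 4WD-Catalyst with gradient descent [15] | $\tilde O(L\Delta/\varepsilon^2)$ |
| Kong [10] | $\tilde O(\sqrt{L\rho_{\max}}\,\Delta/\varepsilon^2)$ |
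| Lan, Ouyang and Zhang [12] | $O(\sqrt{L\rho_{\max}}\,\Delta/\varepsilon^2)$ |
| All-Terrain, every $\varepsilon$ | $O(\sqrt{L\bar\rho}\,\Delta/\varepsilon^2)$ |
| All-Terrain and our lower bound, small $\varepsilon$ | $\Theta(\varepsilon^{-2}\int\sqrt{L\rho(t)}\,dt)$ |

Closest in spirit is the work of Kuruzov, Vyguzov, Dorofeev and Gasnikov [11], who prove matching bounds for *convex* problems whose smoothness and growth vary with the level. Other accelerated guarantees without convexity assume global structure relative to the minimizers [6, 7]. Kong and Lewis [9] measure the nonconvexity of a Lipschitz function along segments, in order to find Goldstein stationary points. We know of no earlier bound in terms of a level average of negative curvature.

**Organization of the paper.** Section 2 defines profiles and derives an approximate subgradient inequality. Section 3 presents two basic procedures, and Section 4 assembles them into All-Terrain. Section 5 states the lower bound. The longer proofs are in the appendices. The notation $O(\cdot)$ hides only universal constants.

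## 2 Tools for level-dependent weak convexity

### 2.1 Curvature profiles

Take a segment $[u,w]\subset\operatorname{dom}f$ of length $\ell>0$ and put $h(s)=f(u+s(w-u)/\ell)$. The function $h(s)+Ls^2/2$ is convex and continuous on $[0,\ell]$. Hence $h$ is absolutely continuous, and its right derivative $h'$ is right-continuous.

**Definition 2.1 (Profile).** A Borel function $\rho:\mathbb R\to[0,L]$ is a *profile* of $f$ if, on every such segment,

$$h'(s_2)\ge h'(s_1)-\int_{s_1}^{s_2}\rho(h(s))\,ds\qquad(0\le s_1<s_2<\ell).$$

The *mass* of an interval $I$ of levels is $K(I)=\int_I\rho$.

A constant is a profile exactly when $f$ is weakly convex with that constant, so $\rho\equiv L$ is always one. If $f_0$ is $C^2$, a sufficient condition is

$$\nabla^2f_0(x)\succeq-\rho(f(x))\,\mathrm{Id}\qquad\text{for all }x\in\operatorname{dom}f.$$

From now on, $\rho$ is any profile of $f$.

### 2.2 An approximate subgradient inequality

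A steep segment crosses each band of levels quickly, so it has little time to bend. The next lemma quantifies this. We write $f'(u;\cdot)$ for the directional derivative.

**Lemma 2.2.** Let $a\le b$ and $\delta=\sqrt{K([a,b])}$, and suppose that $f\le b$ on $[u,w]$.

1. If $c\ge\max\{a,f(u),f(w)\}$, then $f\le c+\delta\|w-u\|$ on $[u,w]$.
2. If $f(u),f(w)\ge a$, then
$$f(w)\ge f(u)+f'(u;w-u)-4\delta\|w-u\|.\tag{3}$$

*Proof.* It suffices to prove both claims for every $\delta>\sqrt{K([a,b])}$. We first show that

$$h(s_1)\ge a\ \text{ and }\ h'(s_1)\ge2\delta\quad\Longrightarrow\quad h'>h'(s_1)-\delta\ \text{ on }[s_1,\ell).\tag{4}$$

Otherwise, let $s_2>s_1$ be the first point with $h'(s_2)\le h'(s_1)-\delta$. On $[s_1,s_2)$ we have $h'>\delta$, so $h$ increases within $[a,b]$. This gives the contradiction

$$\delta\le\int_{s_1}^{s_2}\rho(h)\,ds\le\frac1\delta\int_{s_1}^{s_2}\rho(h)h'\,ds\le\frac{K([a,b])}{\delta}<\delta.$$

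For claim 1, we have $h'<2\delta$ wherever $h>c$, since (4) would otherwise force $h(\ell)>c$. Thus $h(s)\le c+2\delta s$. By symmetry, $h(s)\le c+2\delta(\ell-s)$.

For claim 2, put $q=h'(0)$, which we may assume finite. If $q\ge2\delta$, integrate (4). Suppose that $q<2\delta$, and let $s$ be a point of differentiability with $h(s)\ge a$. If $h'(s)\le q-4\delta$, then (4) on the reversed segment gives $q\le h'(s)+\delta$, which is impossible. Since $q-4\delta<0$, it follows that $\max\{h,a\}$ has derivative at least $q-4\delta$ almost everywhere. Integrating gives (3). ∎

An error that is linear in the distance, as in (3), is the $\varepsilon$-convexity of Jofré, Luc and Théra [8]. To use (3), we must exclude segments that cross a high ridge. Fix the accuracy $\varepsilon$. For $x\in\operatorname{dom}f$ and $r>0$, define the *window* and its *defect* by

$$W(x,r)=[f(x)-\varepsilon r,\ f(x)+2\varepsilon r],\qquad\delta(x,r)=\sqrt{K(W(x,r))}.$$

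Let $\mathbb B(x,r)$ be the closed ball. The *reachable set* $\mathcal R(x,r)$ consists of the points joined to $x$ by a polygonal path in $\mathbb B(x,r)\cap\{f\le f(x)+\varepsilon r\}$.

**Proposition 2.3.** If $\delta(x,r)<\varepsilon/2$, then (3) holds with $\delta=\delta(x,r)$ for all $u,w\in\mathcal R(x,r)$ whose values are at least $f(x)-\varepsilon r$.

*Proof.* We use a continuation argument of Tietze–Nakajima type. Put $c=f(x)+\varepsilon r$ and $b=f(x)+2\varepsilon r$. Join $u$ to $w$ by a polygonal path $\Gamma$ in $\mathcal R(x,r)$, and let $m(\tau)$ be the maximum of $f$ on $[u,\Gamma(\tau)]$. A closed convex function is continuous relative to any polytope in its domain [16, Theorem 10.2], so $m$ is continuous.

We have $m(0)\le c$. Whenever $m(\tau)\le b$, Lemma 2.2(1) gives $m(\tau)\le c+2\delta r<b$. Hence $m$ never reaches $b$, and Lemma 2.2(2) applies to $[u,w]$. ∎

## 3 The basic procedures

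### 3.1 Accelerated steps in a ball

We replace the quadratic penalty of [15] by a ball constraint, as in ball-oracle methods [4, 5]. We assume that $\psi$ can be evaluated and that its proximal problem can be solved over a ball. This is a projection when $\psi=0$, and it never requires evaluating $f_0$.

The first procedure combines Nesterov's extrapolation, the correction step of Monteiro and Svaiter [14], and the rule of keeping the better point, as in [15]. Its counter starts at a large value, which keeps each move too short to jump a ridge.

> **Algorithm 1: Step$(x,r,m)$**
>
> Set $n=\lceil5\sqrt{Lr/\varepsilon}\rceil$ and $u_n=v_n=x$. For $k=n+1,\dots,mn$:
>
> 1. Set $\alpha_k=2/(k+1)$ and $y_k=\alpha_kv_{k-1}+(1-\alpha_k)u_{k-1}$.
> 2. Let $z_k$ minimize $\langle\nabla f_0(y_k),z\rangle+\psi(z)+L\|z-y_k\|^2$ over $\mathbb B(x,r)$.
> 3. Set $g_k=2L(y_k-z_k)+\nabla f_0(z_k)-\nabla f_0(y_k)$.
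> 4. Let $v_k$ be the projection of $v_{k-1}-\frac k{4L}g_k$ onto $\mathbb B(x,r)$.
> 5. Let $u_k$ be whichever of $u_{k-1},z_k$ has the smaller value of $f$.
>
> Return $x^+=u_{mn}$.

The *slope* of this step is $(f(x)-f(x^+))/r\ge0$. We compare it with the best reachable slope, capped at $\varepsilon$:

$$s^*(x,r)=\min\Big\{\varepsilon,\ \sup_{w\in\mathcal R(x,r)}\frac{f(x)-f(w)}r\Big\}.$$

**Proposition 3.1.** For an integer $m\ge2$, Step$(x,r,m)$ costs at most $2mn$ evaluations and returns a point of $\mathcal R(x,r)$. Its slope $s$ satisfies

$$s^*(x,r)\le s+52\,\delta(x,r)+3\varepsilon/m^2.$$

### 3.2 From a flat step to a stationary point

A step of small slope shows that little descent is available at its radius. To find a small subgradient, we pass to smaller radii. Following a single flat step through all scales could lose $52\delta$ at each of them.

Instead, we keep a growing list of consecutive steps. Either one of them is very flat, or their windows overlap little and must share the available mass. In the second case the average defect decays geometrically, so the losses are summable.

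> **Algorithm 2: Zoom$(x,r)$**
>
> Set $X_0=(x)$, $r_0=r$ and $j=0$. While $r_j>\varepsilon/(3L)$:
>
> 1. Increase $j$ by one and set $r_j=4^{-j}r_{j-1}$.
> 2. From each point of $X_{j-1}$, run a *walk* of $4^j$ consecutive calls of Step$(\cdot,r_j,2^{j+3})$.
> 3. Keep the walk along which $f$ decreases **least**. Let $X_j$ list the starting points of its steps.
>
> For each $u\in X_j$, compute $z=\operatorname{prox}_{\psi/(2L)}(u-\nabla f_0(u)/(2L))$, and return $z$ if $3L\|u-z\|\le\varepsilon$. If no point passes this test, report failure.

**Proposition 3.2.** Zoom$(x,r)$ costs $O(1+\sqrt{Lr/\varepsilon})$ evaluations, and any point it returns is $\varepsilon$-stationary. It returns a point whenever Step$(x,r,8)$ has slope at most $\varepsilon/8$ and $\delta(x,r)\le\varepsilon/1000$.

Both propositions are proved in Appendix A.

## 4 The All-Terrain algorithm

### 4.1 Adaptation to the profile

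If Zoom fails after a flat step, the window must carry substantial mass, and we shrink the radius. After a steep step we enlarge it. The radius thus plays the role of $\varepsilon/\kappa$, where $\kappa$ is the regularization parameter of [15]. Their parameter can only increase, whereas our radius recovers once a nonconvex stretch has been crossed.

> **Algorithm 3: All-Terrain**
>
> **Input:** $x_0\in\operatorname{dom}f$, $L$ and $\varepsilon$. Set $x=x_0$ and $r=\varepsilon/L$. Repeat:
>
> 1. Compute $x^+=\text{Step}(x,r,8)$.
> 2. If the slope exceeds $\varepsilon/8$, set $x\leftarrow x^+$ and $r\leftarrow2r$ (a *success*).
> 3. Otherwise call Zoom$(x,r)$. If it returns a point, output that point and stop. If not, set $r\leftarrow r/2$ (a *failure*).

### 4.2 Convergence analysis

**Theorem 4.1 (Global complexity).** Let $a\le f(x_0)$, and let $I_1,\dots,I_M$ be any partition of $[a,f(x_0)]$ into intervals. Within

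$$O\Big(1+\frac{\sqrt L}{\varepsilon^2}\sum_{b=1}^M\sqrt{|I_b|\,\big(\varepsilon^2+K(I_b)\big)}\Big)$$

evaluations, Algorithm 3 either outputs an $\varepsilon$-stationary point or reaches an iterate with $f(x)<a$.

The proof is in Appendix B. Neither the partition nor the profile is an input, and the values of the profile outside $[a,f(x_0)]$ do not enter the bound.

**Corollary 4.2.** Let $N_\varepsilon$ be the total cost of Algorithm 3.

1. $N_\varepsilon$ obeys the bound (2).
2. If $\rho$ vanishes outside an interval of length $\tau$, then $N_\varepsilon=O(1+\sqrt{L\Delta}/\varepsilon+L\tau/\varepsilon^2)$.
3. If $\rho$ is Riemann integrable on $[f^*,f(x_0)]$, then
$$\limsup_{\varepsilon\to0}\ \varepsilon^2N_\varepsilon=O\Big(\int_{f^*}^{f(x_0)}\sqrt{L\rho(t)}\,dt\Big).$$

*Proof.* Take $a=f^*$. Use one interval for claim 1 and at most three for claim 2. For claim 3, fix a partition and let $\varepsilon\to0$. The remaining sum $\sum_b\sqrt{|I_b|K(I_b)}$ is at most the upper Darboux sum of $\sqrt\rho$. Now refine the partition. ∎

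Claim 2 covers a function that is convex outside a ball, with $\tau$ its oscillation on that ball. The bounds in terms of $\rho_{\max}$ can be as large as $L\Delta/\varepsilon^2$ for such a function, however small $\tau$ is. The next corollary treats the opposite situation, in which nonconvexity fades near the optimal value.

**Corollary 4.3.** Suppose that $\operatorname{dist}^2(0,\partial f(x))\ge2\mu(f(x)-f^*)$ for all $x$, with $0<\mu\le L$. Suppose also that $\rho(t)\le\beta(t-f^*)^\nu$ for $t\ge f^*$, with $0<\nu\le1$. Given $\mu$ and $\Delta$, restarts of Algorithm 3 reduce the gap to $2^{-k}\Delta$ within

$$O\Big(k\sqrt{L/\mu}+\frac{\sqrt{L\beta\Delta^\nu}}{\nu\mu}\Big)\quad\text{evaluations}.$$

*Proof.* Put $\Delta_i=2^{-i}\Delta$. A run with $\varepsilon^2=\mu\Delta_i$, started at a gap of at most $\Delta_i$, ends at a gap of at most $\Delta_{i+1}$. By (2), it costs $O(\sqrt{L/\mu}+\sqrt{L\beta\Delta_i^\nu}/\mu)$. Sum over $i<k$. ∎

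The gradient inequality alone does not permit acceleration [17].

**Remark 4.4 (Convex objectives).** The optimal convex rate in terms of $D=\|x_0-x^*\|$, for which see [12], can be included. Whenever $r$ is set, replace $x$ by the better of $x$ and the result of $\lceil\sqrt{Lr/\varepsilon}\rceil$ FISTA iterations [1] from $x_0$. This only lowers $f(x)$ and changes the cost of an iteration by a constant factor, so the proof of Theorem 4.1 still applies.

If $f$ is convex, there are no failures, and FISTA gives $f(x)-f^*\le2\varepsilon D^2/r$. No success is possible once $r\ge4D$. The method therefore stops after $O(1+\sqrt{LD/\varepsilon})$ evaluations.

## 5 A matching lower bound for every profile

**Theorem 5.1.** There is a universal $c>0$ with the following property. Let $\rho:\mathbb R\to[0,L]$ be Borel and Riemann integrable on $[0,\Delta]$, and let $\varepsilon$ be small enough in terms of $\rho,L,\Delta$. For every deterministic first-order method, there are a dimension $p$ and a function $f:\mathbb R^p\to[0,\infty)$ such that:

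1. $\nabla f$ is $L$-Lipschitz, $\rho$ is a profile of $f$, and $f(0)\le\Delta$;
2. $\|\nabla f\|>\varepsilon$ at each of the first $\lfloor c\,\varepsilon^{-2}\int_0^\Delta\sqrt{L\rho(t)}\,dt\rfloor$ queries.

The proof is in Appendix C. Its difficulty is that the profile constrains every point of every level set. A hard chain built for one band must therefore lose its negative curvature whenever a query takes the objective value out of that band.

Theorem 4.1, applied with a fixed fine partition of $[0,\Delta]$, is uniform over this class of functions. When the integral is positive, the complexity of the class is therefore

$$\Theta\Big(\varepsilon^{-2}\int_0^\Delta\sqrt{L\rho(t)}\,dt\Big)\quad\text{for all small }\varepsilon.$$

**Limitations.** The method uses full gradients and a known $L$. Its constants are large, and we make no claim about practical speed. The lower bound covers deterministic methods, with a threshold on $\varepsilon$ that depends on the profile.

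## Appendix A. Analysis of the basic procedures

### A.1 Proof of Proposition 3.1

Each iteration evaluates $(f_0,\nabla f_0)$ twice, which gives the cost. Within iteration $k$, write $u,v$ for $u_{k-1},v_{k-1}$, drop the other indices, and put $d=y-z$. Note that $\|u-y\|\le2\alpha r$.

**Reachability.** The problem defining $z$ is $2L$-strongly convex, and linearizing $f_0$ at $y$ causes an error of at most $\frac L2\|\cdot-y\|^2$. Comparing $z$ with $u$ gives

$$f(z)+L\|z-u\|^2\le f(u)+\tfrac{3L}2\|u-y\|^2\le f(u)+\frac{24Lr^2}{n^2}\le f(u)+\varepsilon r.$$

By $L$-weak convexity, for $\lambda\in[0,1]$,

$$f(u+\lambda(z-u))\le f(u)+\lambda\big(f(z)-f(u)+\tfrac L2\|z-u\|^2\big)\le f(x)+\varepsilon r.$$

By induction, all $z_k$ and $u_k$ lie in $\mathcal R(x,r)$.

**Slope.** Put $\delta=\delta(x,r)$. The claim is immediate if $\delta\ge\varepsilon/2$ or if some $f(z_k)<f(x)-\varepsilon r$, so assume neither. Fix $w\in\mathcal R(x,r)$ with $f(w)\ge f(x)-\varepsilon r$. Since $f$ is continuous along polygonal paths in its domain, $s^*(x,r)$ is the supremum of $(f(x)-f(w))/r$ over such $w$.

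The optimality of $z$ gives $f'(z;w'-z)\ge\langle g,w'-z\rangle$ for all $w'\in\mathbb B(x,r)\cap\operatorname{dom}f$. Proposition 2.3 and $L$-weak convexity now yield

$$f(z)-f(w)\le\langle g,z-w\rangle+8\delta r,\tag{5}$$

$$f(z)-f(u)\le\langle g,z-u\rangle+\min\{4\delta\|z-u\|,\ \tfrac L2\|z-u\|^2\}.$$

Either $\|z-u\|\le11\alpha r$, or else $\|d\|\ge\frac9{11}\|z-u\|$. In both cases,

$$f(z)-f(u)\le\langle g,z-u\rangle+44\alpha\delta r+\tfrac{3L}4\|d\|^2.\tag{6}$$

Squaring the inequality $\|g-2Ld\|\le L\|d\|$ gives

$$\langle g,d\rangle\ge\tfrac1{4L}\|g\|^2+\tfrac{3L}4\|d\|^2.\tag{7}$$

Set $A_k=k(k+1)/(8L)$ and $\gamma=A_k-A_{k-1}=k/(4L)$. Then $\alpha=\gamma/A_k$ and $\gamma^2\le A_k/(2L)$. The definition of $y$ and the nonexpansiveness of the projection give

$$A_{k-1}(z-u)+\gamma(z-w)=-A_kd+\gamma(v-w),$$

$$\gamma\langle g,v-w\rangle\le\tfrac12\|v-w\|^2-\tfrac12\|v_k-w\|^2+\tfrac{\gamma^2}2\|g\|^2.$$

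Add $\gamma$ times (5) to $A_{k-1}$ times (6), and use these two relations, (7), and $f(u_k)\le f(z)$. The potential $\Phi_k=A_k(f(u_k)-f(w))+\frac12\|v_k-w\|^2$ then satisfies

$$\Phi_k\le\Phi_{k-1}+52(A_k-A_{k-1})\delta r.$$

Finally, $\Phi_n\le A_n\varepsilon r+r^2/2\le\frac32A_n\varepsilon r$ and $A_n/A_{mn}\le2/m^2$. Hence $f(x^+)-f(w)\le3\varepsilon r/m^2+52\delta r$. Divide by $r$ and take the supremum over $w$. ∎

### A.2 Proof of Proposition 3.2

**Cost and correctness.** Stage $j$ makes $4^{2j-1}$ calls to Step. It runs only if $Lr_{j-1}/\varepsilon>1/3$, and then $\lceil5\sqrt{Lr_j/\varepsilon}\rceil\le5\sqrt{Lr_{j-1}/\varepsilon}$. Since $r_{j-1}=2^{-j(j-1)}r$, all the stages together cost

$$O\Big(\sum_{j\ge1}2^{5j-j(j-1)/2}\Big)\sqrt{Lr/\varepsilon}=O(\sqrt{Lr/\varepsilon}).$$

The final test costs one evaluation per point of $X_j$, which is absorbed in the stated bound. The vector $2L(u-z)+\nabla f_0(z)-\nabla f_0(u)$ lies in $\partial f(z)$ and has norm at most $3L\|u-z\|$. Thus a returned point is $\varepsilon$-stationary.

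**A flat point survives.** Assume the two hypotheses, put $\delta=\delta(x,r)$, and define

$$\beta_j=\frac\varepsilon8+52\delta+260\delta\sum_{i=1}^j2^{-i}+\frac{3\varepsilon}{64}\sum_{i=0}^j4^{-i}<\frac{3\varepsilon}{16}+312\delta<\frac\varepsilon2.$$

We prove by induction that

$$\min_{u\in X_j}s^*(u,r_j)\le\beta_j.\tag{8}$$

For $j=0$, this is Proposition 3.1. Suppose that it holds for all indices below $j$.

A walk started from $u$ at stage $i$ ends in $\mathcal R(u,r_{i-1})$, as one sees by concatenating the paths of its steps. Since $\beta_{i-1}<\varepsilon$, the walk kept at each stage $i\le j$ decreases $f$ by at most $\beta_{i-1}r_{i-1}$. As $\sum_ir_i\le\frac43r$, the points of $X_j$ have values in $[f(x)-\frac23\varepsilon r,f(x)]$. Their windows at radius $r_j\le r/4$ therefore lie inside $W(x,r)$.

Let $s_i$ and $\delta_i$, for $1\le i\le4^j$, be the slopes and defects of the steps of the walk kept at stage $j$. The mean of the $s_i$ is at most $\beta_{j-1}$, and each $\delta_i$ is at most $\delta$. There are two cases.

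- If some $s_i\le\varepsilon/8$, then $s_i+52\delta_i\le\beta_{j-1}$.
- Otherwise, consecutive starting values differ by more than $\varepsilon r_j/8$. The windows have length $3\varepsilon r_j$, so each level lies in at most 24 of them. Hence $\sum_i\delta_i^2\le24\delta^2$, and the mean of the $\delta_i$ is at most $5\delta\,2^{-j}$.

In both cases, some $i$ satisfies $s_i+52\delta_i\le\beta_{j-1}+260\delta\,2^{-j}$. Proposition 3.1 with $m=2^{j+3}$ gives (8).

**The final test.** At termination, take $u\in X_j$ with $s^*(u,r_j)<\varepsilon/2$, and put $d=u-z$. The optimality of $z$ gives $\psi(z)-\langle\nabla f_0(u),d\rangle\le\psi(u)-2L\|d\|^2$. Consequently,

$$f(u-\lambda d)\le f(u)-\tfrac32L\lambda\|d\|^2\qquad(0\le\lambda\le1).$$

If $\|d\|>\varepsilon/(3L)\ge r_j$, the choice $\lambda=r_j/\|d\|$ gives a reachable point of slope greater than $\varepsilon/2$. This is impossible, so $u$ passes the test. ∎

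## Appendix B. Global complexity: proof of Theorem 4.1

Put $\eta=10^{-6}\varepsilon^2$. By Proposition 3.2, a failure at $(x,r)$ implies

$$K(W(x,r))>\eta.\tag{9}$$

Since $K(W(x,r))\le3L\varepsilon r$, the radius never falls below $10^{-6}\varepsilon/(6L)$. An iteration of radius $r$ therefore costs $O(\sqrt L/\varepsilon)\cdot\sqrt{\varepsilon r}$.

Consider the iterations that begin with $f(x)\ge a$. There are finitely many, because each success lowers $f$ by at least a fixed amount and the radius is bounded below. Call one of them a *peak* if its radius exceeds that of each neighbor in this sequence. Consecutive radii differ by a factor of 2. Summing geometric series, the sum of $\sqrt{\varepsilon r}$ over all these iterations is at most 7 times its sum over the peaks.

**The first and last iterations.** The first iteration costs $O(1)$. Any later peak follows a success of radius $r/2$, which lowered $f$ by more than $\varepsilon r/16$. If the last iteration is such a peak, it thus satisfies

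$$\sqrt{\varepsilon r}\le4\sqrt{f(x_0)-a}\le4\sum_b\sqrt{|I_b|}.$$

**The other peaks.** Each remaining peak $(x,r)$ is a failure that follows a success. Associate with it the interval $J=(f(x),f(x)+\varepsilon r/16)$. The preceding success descended through $J$, so these intervals are disjoint subsets of $[a,f(x_0)]$.

Cut each $I_b$ into at most $1+K(I_b)/\eta$ intervals of mass at most $\eta$. Let $\mathcal E$ be the set of all their endpoints. The window $W(x,r)$ meets $[a,f(x_0)]$, and by (9) it is not contained in a single piece. It therefore contains a point of $\mathcal E$. It also contains $J$, so $\operatorname{dist}(t,\mathcal E)\le3\varepsilon r$ on $J$. This gives

$$\sqrt{\varepsilon r}\le28\int_J\frac{dt}{\sqrt{\operatorname{dist}(t,\mathcal E)}}.$$

Over a piece of length $\ell$, the same integrand has integral $\sqrt{8\ell}$. Summing over these peaks and applying Cauchy–Schwarz within each $I_b$, we obtain

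$$\sum\sqrt{\varepsilon r}\le28\sqrt8\,\sum_b\sqrt{|I_b|\,(1+K(I_b)/\eta)}.$$

Multiplying by $O(\sqrt L/\varepsilon)$ completes the proof. ∎

## Appendix C. Lower bound: proof of Theorem 5.1

Following [3], call a function a *zero-chain* if, at any point whose coordinates vanish from position $k$ on, its partial derivatives vanish beyond position $k$. The product links below adapt those of [3, Part I]. Quadratic chains were inserted between such links in [13]. What we add is the confinement of negative curvature to prescribed levels.

Primes on functions of several variables denote derivatives along a unit-speed line, with second derivatives taken almost everywhere. The letters $c,C$ denote positive universal constants that may change from line to line.

We use the standard smoothed maximum

$$S_\mu(y)=\max\Big\{\langle\pi,y\rangle-\tfrac\mu2\|\pi\|^2:\ \pi\ge0,\ \textstyle\sum_i\pi_i=1\Big\}.$$

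It is convex and nondecreasing, and $\max y-\mu/2\le S_\mu(y)\le\max y$. Its gradient is the maximizer $\pi$, which is $1/\mu$-Lipschitz in $y$.

Call $i$ *active* if $\pi_i>0$. An active index satisfies $y_i-\mu\pi_i\ge y_k-\mu\pi_k$ for all $k$. Hence $y_i\ge\max y-\mu$ and $|y_i-S_\mu(y)|\le\mu$, and the largest weight belongs to the largest entry. For functions $\phi_i$ with Lipschitz gradients,

$$0\le(S_\mu\circ\phi)''-\sum_i\pi_i\phi_i''\le\frac1\mu\sum_i(\phi_i')^2.\tag{10}$$

### C.1 A chain that is nonconvex in only one band

**Lemma C.1.** There are universal $c_0,C_0>0$ with the following property. For integers $N\ge1$, $T\ge N^2$ and $R\ge6$, there is a zero-chain $F$ on $\mathbb R^{T(N+2)+1}$ with Lipschitz gradient such that:

- **(a)** $\|\nabla F\|^2\le C_0T$ and $-C_0\le F''\le C_0N^2$, and $F$ is locally convex on $\{|F|>11T\}$.
- **(b)** $F(0)\le0$, and $F\ge-3T$ wherever the last coordinate vanishes.
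- **(c)** Wherever $F\ge-RT/2$, either $\|\nabla F\|\ge c_0\sqrt T/(NR)$, or both $|F|\le4T$ and $\|\nabla F\|\ge c_0$.

*Proof.* Order the variables in blocks $(z_j,\xi_{j,1},\dots,\xi_{j,N},\hat z_j)$ for $j=1,\dots,T$, followed by $\zeta=z_{T+1}$. Use the conventions $\xi_{j,0}=z_j/\sqrt N$, $\xi_{j,N+1}=\hat z_j/\sqrt N$ and $\hat z_0=1$. Let $\tau_j$ equal $(1,N^{-1/2},\dots,N^{-1/2},1)$ on block $j$ and zero elsewhere. Let $\tau_{T+1}$ be the last coordinate vector. These vectors are orthogonal, with $\|\tau_j\|^2\le3$.

**The convex part.** Put $\lambda=\sqrt T/N\ge1$ and

$$Q=\frac{N^2}2\sum_{j=1}^T\sum_{i=0}^N(\xi_{j,i}-\xi_{j,i+1})^2+\frac12\sum_{j=1}^{T+1}\min\{z_j,0\}^2,\qquad P=\lambda\sqrt{\lambda^2+2Q}-\lambda^2.$$

We have $0\le Q''\le5N^2$, and so $\|\nabla Q\|^2\le10N^2Q$. Cauchy–Schwarz within each block gives

$$|z_j-\hat z_j|\le2\sqrt Q,\qquad\Big\|x-\sum_jz_j\tau_j\Big\|^2\le8Q.$$

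The point $\sum_j\max\{z_j,0\}\tau_j$ is thus a zero of $Q$ within distance $(\sqrt8+\sqrt6)\sqrt Q\le6\sqrt Q$ of $x$. By convexity, $\|\nabla Q\|\ge\sqrt Q/6$.

Since $\sqrt{2Q}$ is convex, so is $P$. From $\nabla P=\lambda\nabla Q/\sqrt{\lambda^2+2Q}$ we obtain

$$0\le P\le Q,\qquad0\le P''\le5N^2,\qquad\tfrac1{11}\min\{\lambda,\sqrt Q\}\le\|\nabla P\|\le\sqrt{5T}.\tag{11}$$

**The links and the exit.** Fix a $C^2$ function $\Psi$ that equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and has $\Psi'>0$ on $(0,1)$. Put

$$\Upsilon=-\sum_{j=1}^{T+1}\Psi(\hat z_{j-1})\,\Psi\Big(\frac{z_j+2}5\Big),\qquad E(\zeta)=\int_0^\zeta\min\{\max\{s,0\},\sqrt T\}\,ds.$$

The terms of $\Upsilon$ involve disjoint variables. Hence $-2T\le\Upsilon\le0$, $|\Upsilon''|\le C$ and $\|\nabla\Upsilon\|\le C\sqrt T$. Also $E\ge\max\{0,\sqrt T\zeta-T/2\}$, and $E'=\sqrt T$ wherever $E\ge T/2$.

At every point,

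$$\|\nabla P\|+\|\nabla\Upsilon\|+E'(\zeta)\ge c.\tag{12}$$

This is clear if $Q\ge1/4$ or $\zeta>2$. Otherwise, the first $j$ with $z_j\le2$ has $\hat z_{j-1}\ge1$ and $z_j\ge-1$, so $|\partial\Upsilon/\partial z_j|\ge c$.

**The function.** Define

$$\phi_1=P+\Upsilon-E(\zeta),\qquad\phi_2=2P-RT,\qquad\phi_3=\tfrac12(P-\sqrt T\zeta)-4T.$$

Let $\chi(u)=u$ for $u\le T$, with $\chi'$ decreasing linearly from 1 to $1/R$ on $[T,2T]$ and equal to $1/R$ afterwards. Set

$$\sigma=S_T(\phi_1,\phi_2,\phi_3),\qquad F=\chi(\sigma).$$

**Property (a).** Each $\phi_i$ has gradient norm at most $C\sqrt T$ and satisfies $-C\le\phi_i''\le CN^2$. Together with (10) and $|\chi''|\le1/T$, this gives the derivative bounds.

Suppose that $\phi_1$ is active. Then $P\ge\phi_1\ge\phi_2-T$, which gives $\phi_1\le(R+1)T$. Also $P-\sqrt T\zeta\ge\phi_1-T/2$, so $\phi_1\ge\phi_3-T$ gives $\phi_1\ge-10.5\,T$. Hence $-11T\le\sigma\le(R+2)T$, and so $-11T\le F\le3T$.

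On the open set $\{|F|>11T\}$ we therefore have $\sigma=S_T(\phi_2,\phi_3)$, which is convex. There $\chi$ is locally affine and increasing, so $F$ is locally convex.

**Property (b) and the zero-chain property.** All three $\phi_i$ are nonpositive at 0. If $\zeta=0$, then $\phi_1\ge P-2T$, so $F\ge-3T$ and $\phi_3$ is inactive. Finally, $\phi_1$ and $\phi_2$ are zero-chains, because $Q$ couples only neighboring coordinates and $\Psi(0)=\Psi'(0)=E'(0)=0$.

**Property (c).** Write $\nabla\sigma=\omega\nabla P+G$, where

$$\omega=\pi_1+2\pi_2+\tfrac12\pi_3\ge\tfrac12,\qquad G=\pi_1\nabla\Upsilon-\big(\pi_1E'+\tfrac12\pi_3\sqrt T\big)\tau_{T+1}.$$

The vector $G$ has nonpositive entries and vanishes on the $\xi$ coordinates. Moreover, $\langle\nabla P,\tau_j\rangle\le0$ because $\langle\nabla Q,\tau_j\rangle=\min\{z_j,0\}$. It follows that

$$\|G\|^2\le\sum_j\langle G,\tau_j\rangle^2\le\sum_j\langle\nabla\sigma,\tau_j\rangle^2\le3\|\nabla\sigma\|^2.$$

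Since $\omega\|\nabla P\|\le\|\nabla\sigma\|+\|G\|$, we conclude that

$$\|\nabla\sigma\|\ge c\big(\|\nabla P\|+\pi_1\|\nabla\Upsilon\|+\pi_1E'+\pi_3\sqrt T\big).\tag{13}$$

Now let $F\ge-RT/2$, so that $\sigma\ge-RT/2$ as well. If $P\ge T$ or $\pi_3\ge1/2$, then (11) and (13) give $\|\nabla F\|\ge c\lambda/R$, which is the first alternative.

Otherwise, $\phi_2<2T-RT\le\sigma-T$, so $\pi_2=0$ and $\pi_1>1/2$. Then $\sigma\le\phi_1\le P<T$, and $F=\sigma$ near the point. By (12) and (13), $\|\nabla F\|\ge c$. If $F\ge-4T$, this is the second alternative. If $F<-4T$, then $\phi_1<-3.5\,T$, which forces $E>T/2$. In that case $E'=\sqrt T$, and (13) gives the first alternative. ∎

### C.2 Stacking the bands

We may assume that $\int_0^\Delta\sqrt\rho>0$. Divide $[0,\Delta]$ into $M$ equal intervals $I_b$ of length $30H$, with midpoints $t_b$, and put $\rho_b=\inf_{I_b}\rho$. Fix $M$, independently of $\varepsilon$, so that

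$$\sum_b30H\sqrt{\rho_b}\ge\frac12\int_0^\Delta\sqrt\rho.$$

Discard the bands with $\rho_b=0$, and number the others from the top down. Set

$$R=60M,\quad\kappa_b=\frac{\rho_b}{2C_0},\quad N_b=\Big\lfloor\sqrt{L/\rho_b}\Big\rfloor,\quad T_b=\Big\lfloor\frac{c_0^2H\kappa_b}{4\varepsilon^2}\Big\rfloor,\quad\ell_b=\sqrt{\frac H{T_b\kappa_b}}.$$

For small $\varepsilon$ we have $T_b\ge N_b^2$, so Lemma C.1 supplies functions $F_b$. On disjoint groups of variables, define

$$f_b(x^b)=t_b+\frac H{T_b}F_b(x^b/\ell_b),\qquad f=S_H\big(H,f_1(x^1),f_2(x^2),\dots\big).$$

Then $f\ge0$ and $f(0)\le\Delta$. The total dimension $d$ satisfies

$$d\ge\sum_bT_bN_b\ge c\,\varepsilon^{-2}\int_0^\Delta\sqrt{L\rho}.$$

**Smoothness and profile.** By (a), $\|\nabla f_b\|^2\le HL/2$ and $-\rho_b\le f_b''\le L/2$. Since the groups of variables are disjoint, (10) gives $f''\le L$.

If $f_b$ is active and not locally convex at the point, then $|f_b-t_b|\le11H$ and hence $|f-t_b|\le12H$. The value of $f$ then lies in $I_b$, so $\rho_b\le\rho(f)$. Thus (10) gives $f''\ge-\rho(f)\ge-L$. It follows that $\nabla f$ is $L$-Lipschitz and that $\rho$ is a profile of $f$.

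**Zero-chain.** If the last coordinate of group $b$ vanishes, then (b) gives $f_b\ge t_b-3H\ge12H$, so the constant entry is inactive. Any later group $b'$ that is entirely zero has $f_{b'}\le t_b-30H$ and is also inactive. Hence $f$ is a zero-chain.

**Large gradients.** Suppose that the last of the $d$ coordinates vanishes. The weights $\pi_b$ of the groups then sum to 1. Every active $f_b$ is nonnegative, so $F_b\ge-T_b\Delta/H=-RT_b/2$ and (c) applies.

- In the first alternative, $\|\nabla f_b\|\ge c_0\sqrt{H\kappa_b}/(N_bR)$. This bound does not depend on $\varepsilon$, so it exceeds $2\sqrt M\varepsilon$ for small $\varepsilon$.
- In the second alternative, $\|\nabla f_b\|\ge c_0\sqrt{H\kappa_b/T_b}\ge2\varepsilon$ and $|f-t_b|\le5H$. This can occur for at most one $b$.

By Cauchy–Schwarz,

$$1=\Big(\sum_b\pi_b\Big)^2\le\|\nabla f\|^2\sum_{b\text{ active}}\|\nabla f_b\|^{-2}\le\frac{\|\nabla f\|^2}{2\varepsilon^2},$$

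so $\|\nabla f\|>\varepsilon$.

**Arbitrary deterministic methods.** We finish with the usual resisting oracle [3]. Run the method on $x\mapsto f(U^\top x)$ in $\mathbb R^{2d}$, where $U$ has $d$ orthonormal columns. This composition preserves smoothness, the profile, and gradient norms. After the $k$th query, choose the $k$th column orthogonal to the earlier columns and to the first $k$ queries.

The image of the $k$th query under $U^\top$ then vanishes from position $k$ on. By the zero-chain property, the answer depends only on the columns already chosen. The images of the first $d$ queries all have last coordinate zero, so none of these queries is $\varepsilon$-stationary. ∎
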